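# MEAN CURVATURE IN PLACE OF NOISE: POLYNOMIAL-TIME LANGEVIN EXPLORATION OF UNDERDETERMINED INVERSE PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Langevin dynamics on a data manifold has the right stationary law for exploring the solutions of an inverse problem, but it may take exponentially long to reach that law. We give a threshold below which Gaussian measurements cause no such slowdown, even at exponentially small noise. To a prior on an $r$-dimensional manifold we attach an *exploration dimension* $n\le r$, determined by its spectral gap, variance and weighted mean curvature. For every fixed $\delta>0$, annealed Langevin dynamics samples the posterior from $m\le nr^{-\delta}$ measurements in polynomial time and in total variation. No convexity, product structure, sign condition on curvature or warm start near the signal is assumed. For geometric priors on compact manifolds, the guarantee survives discretization with inexact projections. The threshold is sharp up to factors $r^{o(1)}$: with $nr^{\delta}$ measurements, every algorithm that queries the manifold through charts can require $\exp(r^{\Omega(\delta)})$ queries. The main new estimate shows that a mean-curvature bound smooths slowly relaxing observables in the way that measurement noise would.

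## 1 INTRODUCTION

Consider the inverse problem

$$Y=AX^\star+sZ,\qquad s=\beta^{-1/2}. \tag{1}$$

The signal $X^\star$ has prior $\nu=e^{-V}\mathrm{vol}_{\mathcal M}$ on an $r$-dimensional manifold $\mathcal M\subset\mathbb R^d$. The entries of $A\in\mathbb R^{m\times d}$ and $Z\in\mathbb R^m$ are standard Gaussian, and all these variables are independent. When $m<r$, many points of $\mathcal M$ explain the data. Exploring them means sampling

$$\mu(dx)\propto\exp\!\big(-\tfrac\beta2|Y-Ax|^2\big)\,\nu(dx). \tag{2}$$

Constant $V$ gives the *geometric prior* of Anonymous (2027), and general $V$ gives a learned prior.

That paper bounds the stationary bias of a manifold Langevin scheme under inexact geometry. It does not bound the time needed to reach stationarity, and its constants depend on $\beta$ and $\mathcal M$ through a Poisson equation. Running time is a real obstacle. At low temperature, $\mu$ concentrates near a slice of $\mathcal M$, and a slice of a well-connected manifold can be disconnected. We ask when the ability to explore the prior implies the ability to explore the solutions.

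**The exploration dimension.** Let $\lambda$ be the spectral gap of $\nu$ and $R^2$ its total variance. Let $r/\rho$ be the size of its weighted mean curvature, so that $\rho$ is the radius when $\nu$ is uniform on a sphere. Our answer is expressed through

$$n:=\lambda\rho^4/R^2. \tag{3}$$

This number is of order $r$ for spheres, for products of arbitrary fixed manifolds, and for smooth Euclidean densities with bounded condition number.

**Why small noise is not an obstacle.** Annealing does not require the posterior to have a spectral gap. It requires only that the normalized residual $(Y-Ax)/s$ and the squares of its coordinates relax quickly. At $x=X^\star$ these are polynomials in $Z$. We therefore expand a hypothetical slow observable in Hermite polynomials of $(A,Z)$ and show that its low-degree coefficients are negligible.

The spectral gap of the *prior* bounds each coefficient by a small multiple of higher ones. Iterating this bound costs a factor $1/s$ per degree, so on its own it fails at small noise.

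Geometry removes the loss. A motion of $x$ along the solution set does not commute with a perturbation of $(A,Y)$ that keeps $x$ a solution. Their commutator shifts $Y$. Summing over tangent directions leaves an error that involves only the trace of the second fundamental form. As a result, $1/s$ can be replaced by $1/\rho$.

**Contributions.**

- **Polynomial-time exploration.** If $m\le nr^{-\delta}$, annealed Langevin dynamics samples (2) in time $\mathrm{poly}(r)/\lambda$, for $\beta R^2$ as large as $\exp(\mathrm{poly}(r))$ (Theorem 2).
- **Inexact geometry.** For compact geometric priors, a projected scheme with inverse-polynomial oracle error needs polynomially many steps (Theorem 4).
- **A matching lower bound.** The number of measurements cannot be raised to $nr^{\delta}$, and the Gaussian design cannot be replaced by an arbitrary one (Theorem 5).

### 1.1 Related Work

**Geometric priors and manifold Langevin.** Li et al. (2026) and Anonymous (2027) study stationary laws of samplers for manifold volume. Kharitenko et al. (2025) derive approximate projections from denoisers. Quantitative sampling results on manifolds impose contraction or landscape conditions on the target itself (Cheng et al., 2022; Capel et al., 2026). Our geometric assumptions concern only the prior.

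**Complexity of posterior sampling.** The general problem is cryptographically hard (Gupta et al., 2024). Xun et al. (2025) give polynomial guarantees for log-concave priors, and for locally log-concave priors given an additional observation near the signal. Our schedule is a smooth variant of theirs, which also adds noise to the measurement. Bruna & Han (2024) reduce the problem to a tilted one and give conditions for its log-concavity. Random-design results cover product and sparse priors (Montanari & Wu, 2023; Lee et al., 2026). For general priors, Parulekar et al. (2025) control the Fisher divergence to the posterior and the KL divergence to the posterior of a noised prior. We know of no earlier total-variation guarantee that combines a general Poincaré prior, nearly linearly many measurements and vanishing noise.

**Techniques.** Guo et al. (2025) analyze annealing through the derivative of the path of targets, and Huang et al. (2025) through weak Poincaré inequalities. Degree-by-degree expansions are classical for interacting particle systems (Landim et al., 2004). Iterated Poincaré inequalities appear in higher-order concentration (Götze & Sambale, 2019). Gaining regularity from commutators goes back to Hörmander (1967).

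## 2 PRELIMINARIES AND NOTATION

Write $P(x)$ for the tangent projector, $H$ for the mean-curvature vector, and $\mathcal L=\Delta_{\mathcal M}-\nabla V\cdot\nabla$. The *weighted mean curvature* is $h:=\mathcal Lx=H-\nabla V$.

**Assumption 1 (Prior).** The manifold $\mathcal M$ is smooth, connected, boundaryless and closed as a subset of $\mathbb R^d$, and $V$ is smooth. The probability measure $\nu$ satisfies $\lambda\operatorname{Var}_\nu f\le\nu(|\nabla f|^2)$ with $\lambda>0$. Finally, $h\in L^p(\nu)$ for $p=\max(8,\log r)$.

In (3) we set

$$R^2:=\nu(|x-\nu(x)|^2),\qquad \rho:=r/\|h\|_{L^p(\nu)}.$$

Applied to the coordinates, the Poincaré inequality gives $\lambda R^2\le r$. Integration by parts gives $r=-\nu\langle x-\nu(x),h\rangle\le Rr/\rho$. Hence

$$\rho\le R,\qquad n\le\lambda R^2\le r. \tag{4}$$

**Example 1 (Spheres and poses).** If $|x|$ is constant and $h=-\lambda x$, then $n=r$. This covers the geometric priors on spheres and on the pose spaces $SO(3)^J$.

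**Example 2 (Arbitrary curvature and topology).** Let $\nu$ be the $J$-fold product of a fixed smooth positive density on any compact connected manifold. Then $\lambda\asymp1$, $R^2\asymp J$ and $|h|^2=O(J)$, so $n\asymp r$.

**Example 3 (Nonlinear equations).** The geometric prior on $\{u^{\otimes3}:u\in S^r\}$ has $\lambda=r/3$, $R=1$ and $|H|=O(r)$, so $n\asymp r$. Here (2) explores the solutions of $m$ random cubic equations.

**Example 4 (Full-dimensional priors).** Let $\mathcal M=\mathbb R^d$ and let $\nabla V$ be $L$-Lipschitz. Integration by parts gives $\|\nabla V\|_{L^p}^2\le L(d+p)$. Thus $n\ge d\lambda^2/(4L^2)$ for $d\ge8$.

We measure error in total variation and in the weaker distance

$$\mathrm{dist}_{\rm BL}(\mu,\mu'):=\sup\{\mu(f)-\mu'(f):\ f:\mathbb R^d\to[0,1]\text{ is 1-Lipschitz}\}.$$

## 3 ANNEALED EXPLORATION

### 3.1 The scheme

Draw one auxiliary vector $\xi\sim\mathcal N(0,I_m)$. For $t\ge0$, define

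$$Y_t=Y+s\sinh(t)\,\xi,\qquad s_t=s\cosh t,\qquad \ell_t(x)=-\frac{|Y_t-Ax|^2}{2s_t^2},\qquad \mu_t\propto e^{\ell_t}\nu .$$

The triple $(X^\star,A,Y_t)$ follows model (1) with noise $s_t$. Its posterior is $\mu_t$, and $\mu_0=\mu$.

Start from a fresh sample of $\nu$. For $i=1,\dots,N$, put $t_i=(1-i/N)t_0$ and run

$$dX_u=\big[P(X_u)\nabla\ell_{t_i}(X_u)+h(X_u)\big]du+\sqrt2\,P(X_u)\,dW_u \tag{5}$$

for time $T$. Let $\widehat\mu$ be the law of the output given $(A,Y)$. For the geometric prior, (5) is the dynamics of Anonymous (2027) up to a rescaling of time.

### 3.2 Accuracy in polynomial time

**Theorem 2 (Exploration below the threshold).** There is an absolute constant $C_0$ with the following property. Fix $\delta\in(0,1)$ and $c\ge1$, and let $r\ge r_0(\delta,c)$. Suppose Assumption 1 holds and

$$1\le m\le nr^{-\delta},\qquad \beta R^2\le\exp(r^c).$$

Take $t_0=\log(2+2r^{c+2}R\sqrt\beta)$, $N=\lceil r^{3c+3}\rceil$ and $T=r^{C_0c^2/\delta}/\lambda$. Then

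$$\mathbb E\,\mathrm{TV}(\widehat\mu,\mu)\le r^{-c}.$$

The total time $NT$ depends on neither $d$ nor $\beta$. If the signal is instead drawn from $f\nu$, Cauchy–Schwarz bounds the error for the same target (2) by $\|f\|_{L^2(\nu)}r^{-c/2}$. Any polynomial mismatch between the data distribution and the geometric prior is therefore allowed.

The theorem rests on an estimate that is uniform over all noise levels. Let $\mathsf K_T$ be the Langevin semigroup of $\mu$, and let $z(x)=(Y-Ax)/s$.

**Proposition 3 (Residuals relax at every temperature).** There is an absolute constant $C_1$ with the following property. Fix $\delta\in(0,1)$ and $b\ge2$. Suppose Assumption 1 holds, $r\ge r_0(\delta,b)$ and $1\le m\le nr^{-\delta}$. For every $s>0$, every $T\ge r^{C_1b^2/\delta}/\lambda$ and every $f\in\{z_a,z_a^2:a\le m\}$,

$$\mathbb E\,\|\mathsf K_Tf-\mu(f)\|_{L^1(\mu)}\le C(\delta,b)\,r^{-b}.$$

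Appendices A–C prove the proposition, and Appendix D deduces the theorem.

### 3.3 Discretization under inexact geometry

Let $\mathcal M$ be compact with reach at least $\tau\in(0,1]$, and let $\pi$ be its nearest-point projection. Suppose that within distance $\tau/2$ of $\mathcal M$ we have oracles satisfying

$$|\widehat\pi(x)-\pi(x)|\le\varepsilon,\qquad \|\widehat P(x)-P(\pi(x))\|_{\rm op}\le\varepsilon.$$

Replace (5) by the steps

$$x\mapsto\widehat\pi(x+v),\qquad v=\widehat P(x)\big(\Delta t\,\nabla\ell_{t_i}(x)+\sqrt{2\Delta t}\,\xi'\big), \tag{6}$$

where $\xi'\sim\mathcal N(0,I_d)$ is fresh and $v$ is reset to zero if $|v|>\tau/4$.

**Theorem 4 (Polynomially many inexact steps).** In the setting of Theorem 2, let $\nu$ be the geometric prior on such a manifold. Put $\Lambda=\max\{d,\beta,1/\tau,\operatorname{diam}\mathcal M,NT\}$. If $\Delta t$ divides $T$ and $\varepsilon\le\Delta t^{3/2}$, the output law of (6) satisfies

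$$\mathbb E\,\mathrm{dist}_{\rm BL}(\widehat\mu_{\Delta t},\mu)\le2r^{-c}+\Lambda^{C}\sqrt{\Delta t}$$

for an absolute constant $C$.

The condition on $\varepsilon$ absorbs the projection-bias amplification identified by Anonymous (2027).

## 4 SHARPNESS OF THE THRESHOLD

Suppose $\mathcal M$ is the image of a known parameter manifold under an unknown embedding. A *chart query* names a parameter point and returns the embedding on a ball of constant radius around it. This supplies exact projections, tangent spaces and curvatures near every visited point. An algorithm knows $(A,Y)$, may use unlimited computation and randomness, and outputs a point of $\mathcal M$ by naming its parameter.

**Theorem 5 (Hardness above the threshold).** Fix $\alpha,\delta>0$ with $\alpha+\delta<1$. For every large $r$ there is a random embedding of a compact $r$-manifold into $\mathbb R^d$, with $d=r^{O(1)}$. Its image always has reach $\Omega(1)$ and a geometric prior with $n\asymp r^\alpha$. For any $\beta\ge100$, every algorithm making at most $2^{r^{\delta/3}}$ chart queries has

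$$\mathbb E\,\mathrm{dist}_{\rm BL}(\widehat\mu,\mu)\ge1-o(1)$$

in each of the following cases:

1. $A$ is standard Gaussian with $m=\lceil r^{\alpha+\delta}\rceil$ rows.
2. $A$ has $\lceil r^\delta\rceil$ rows, is standard Gaussian on a fixed block of columns, and vanishes elsewhere.

Both problems are underdetermined. The condition $m\ll r$ therefore does not suffice for efficient exploration, and the exponent of $n$ in Theorem 2 is optimal.

## 5 CONCLUSION

Below the exploration dimension, a spectral gap and a mean-curvature bound for the prior make posterior sampling tractable down to exponentially small noise. Above it, no general guarantee is possible with chart access.

The result has limits. It is an average-case statement about Gaussian designs and about signals whose law is polynomially comparable to the prior. The exponent of the running time grows like $1/\delta$, and the discrete step count is polynomial in $\beta$. We do not know whether one fixed polynomial suffices when $m$ is a small constant multiple of $n$.

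## A SLOW OBSERVABLES: PRELIMINARIES

Appendices A–C work under the hypotheses of Proposition 3. Constants in $\lesssim$, and all tensor orders, are bounded in terms of $(\delta,b)$. We write $|\cdot|$ for the Hilbert–Schmidt norm and $\|\cdot\|$ for the $L^2$ norm under the joint law of $(X^\star,A,Y)$.

Translate $\mathcal M$ so that $\nu(x)=0$. From (3), (4) and $1\le m\le nr^{-\delta}$,

$$m/r\le r^{-\delta},\qquad \lambda R^2\ge r^\delta,\qquad R^2/\rho^2\le\sqrt r. \tag{7}$$

Set

$$\zeta=r^{\delta/16},\quad q=\lceil4(b+1)/\delta\rceil,\quad K=2q+2,\quad c_1=(b+1)K+4(b+1)^2/\delta,\quad \theta=r^{-2c_1-1},$$

and put $S=\sqrt{R^2+s^2}$ and $\chi(x)=1+|x|/S$. Call a tensor field $\Phi$ on $\mathcal M$ *tame* if $\|\Phi\|_{L^4(\nu)}\le r^C$ for some $C=C(\delta,b)$.

**Lemma 6 (Weights).** We have $\|\chi^k\|_{L^p}\le3^k$. For tame $\Phi$,

$$\|\chi^k\Phi\|\lesssim\|\Phi\|+\theta,\qquad \big\||h|\Phi\big\|\lesssim(r/\rho)(\|\Phi\|+\theta).$$

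*Proof.* A Poincaré inequality implies $\|f-\nu(f)\|_{L^j}\le Cj/\sqrt\lambda$ for 1-Lipschitz $f$ and $j\ge1$ (Gromov & Milman, 1983). By (7), the $L^{kp}$ norm of $|x|$ is therefore at most $2R$. This gives the first claim.

For any weight $w$, Hölder's inequality gives

$$\|w\Phi\|\le\|w\|_{L^p}\|\Phi\|^{1-4/p}\|\Phi\|_{L^4}^{4/p}\le e^{8C}\|w\|_{L^p}(\|\Phi\|+r^{-C}).$$

Enlarge $C$ until $r^{-C}\le\theta$. ∎

Let $\mathcal L_\mu$ be the generator of $\mathsf K_T$. Call a measurable function $\phi(x,A,y)$ *slow* if $|\phi|\le1$, each $\phi(\cdot,A,y)$ lies in the domain of $\mathcal L_\mu$, and

$$\|\mathcal L_\mu\phi\|\le\lambda\theta^4 .$$

Throughout, $\nabla\phi$ denotes the manifold gradient in $x$ with $(A,y)$ fixed.

Given $(A,Y)$, the law of $X^\star$ is $\mu$. Testing $\mathcal L_\mu\phi$ against $\phi$ thus gives $\|\nabla\phi\|^2\le\lambda\theta^4$. Now test against $\chi^{2k}\phi$, with $\chi$ truncated at a level that then tends to infinity. Since $|\nabla\chi|\le1/S\le\sqrt\lambda$, we obtain

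$$\|\chi^k\nabla\phi\|^2\lesssim\|\mathcal L_\mu\phi\|+\|\nabla\phi\|/S\lesssim\lambda\theta^2. \tag{8}$$

Put $u(x,A,z)=\phi(x,A,Ax+sz)$ and define its Hermite coefficients

$$\alpha_{k,j}(x)=\mathbb E\big[\nabla_A^k\nabla_z^ju(x,A,Z)\big],\qquad a_{k,j}=\|\alpha_{k,j}\|.$$

The tensor $\alpha_{k,j}$ has $k$ slots in $\mathbb R^{m\times d}$ and $j$ slots in $\mathbb R^m$. Parseval's identity gives $|\alpha_{k,j}(x)|^2\le k!\,j!$. Let $\gamma_{k,j}$ be the corresponding coefficients of $(\nabla\phi)(x,A,Ax+sz)$. By (8), $\|\gamma_{k,j}\|\lesssim\sqrt\lambda\,\theta$.

Derivatives under Gaussian expectations are interpreted through integration by parts. We verify the differential identities below for smooth compactly supported $\phi$. They extend to weak identities by density, because their terms are continuous in $\|\phi\|+\|\nabla\phi\|$ locally in $x$.

## B SMOOTHING BY MEAN CURVATURE

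**Lemma 7 (Trace inequality).** Let $\phi$ be slow and $s\le\rho$. With $a_{-1,j}=0$,

$$a_{k,j+1}^2\lesssim a_{k,j+1}\Big(\sqrt{\tfrac mr}\,a_{k+2,j+1}+\tfrac s\rho\,a_{k+1,j}\Big)+\frac{a_{k+1,j}\,(a_{k+1,j+2}+a_{k-1,j+2})}{\sqrt r}+\theta .$$

*Proof.* For tangent $v$, the chain rule gives $s\,\partial_vu=s\,\partial_v\phi+\langle Av,\nabla_zu\rangle$. Apply $\nabla_A^k\nabla_z^j$, use Leibniz's rule, and integrate the factor $Av$ by parts. For test matrices $B=(B_1,\dots,B_k)$ this yields

$$
\begin{aligned}
s\,\partial_v\alpha_{k,j}[B;\cdot]={}&s\,\gamma_{k,j}(v)[B;\cdot]+\sum_{a=1}^m\alpha_{k+1,j+1}[e_av^\top,B;e_a,\cdot]\\
&+\sum_{l=1}^k\alpha_{k-1,j+1}[B_{-l};B_lv,\cdot],
\end{aligned}\tag{9}
$$

where $B_{-l}$ omits $B_l$. Let $v_1,\dots,v_r$ be an orthonormal tangent basis. Summing squares over this basis gives

$$s|\nabla\alpha_{k,j}|\le s|\gamma_{k,j}|+\sqrt m\,|\alpha_{k+1,j+1}|+k\sqrt r\,|\alpha_{k-1,j+1}|. \tag{10}$$

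Define a tensor with the same slots as $\alpha_{k,j+1}$ by

$$(\operatorname{div}\alpha_{k+1,j})[B;w,\cdot]=\sum_{i=1}^r(\partial_{v_i}\alpha_{k+1,j})[wv_i^\top,B;\cdot],\qquad w\in\mathbb R^m.$$

Multiply by $s$ and insert (9). The terms are as follows.

- In the last sum of (9), omitting the matrix $wv_i^\top$ gives $\alpha_{k,j+1}[B;w,\cdot]$ for each $i$. These terms add up to $r\,\alpha_{k,j+1}$.
- Omitting $B_l=e_ae_g^\top$ and summing over $i$ gives $\alpha_{k,j+1}[w(Pe_g)^\top,B_{-l};e_a,\cdot]$. This is a projection followed by an exchange of two indices, so its norm is at most $|\alpha_{k,j+1}|$.
- The first sum of (9) becomes a contraction over $mr$ index pairs. Its norm is at most $\sqrt{mr}\,|\alpha_{k+2,j+1}|$.

Consequently,

$$\big|s\operatorname{div}\alpha_{k+1,j}-r\,\alpha_{k,j+1}\big|\le k|\alpha_{k,j+1}|+\sqrt{mr}\,|\alpha_{k+2,j+1}|+s\sqrt r\,|\gamma_{k+1,j}|. \tag{11}$$

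Since $h=\mathcal Lx$ and $\mathcal M$ is complete, every $F\in H^1(\nu;\mathbb R^d)$ satisfies

$$\int\sum_i\langle\partial_{v_i}F,v_i\rangle\,d\nu=-\int\langle F,h\rangle\,d\nu .$$

Apply this to the field with coordinates $F_g=\sum_a\langle\alpha_{k,j+1}[\,\cdot\,;e_a,\cdot],\,\alpha_{k+1,j}[e_ae_g^\top,\cdot\,;\cdot]\rangle$. The product rule gives

$$\Big|\int\langle\alpha_{k,j+1},\operatorname{div}\alpha_{k+1,j}\rangle\,d\nu\Big|\le a_{k,j+1}\big\||h|\alpha_{k+1,j}\big\|+a_{k+1,j}\|\nabla\alpha_{k,j+1}\|. \tag{12}$$

Pair the tensor in (11) with $\alpha_{k,j+1}$, integrate, and divide by $r$. Bound the divergence term using (12), (10) and Lemma 6. The term $(k/r)a_{k,j+1}^2$ is absorbed on the left. All terms containing $\gamma$ are $O(\theta)$, because $s\le R\le\sqrt{r/\lambda}$. ∎

The next lemma shows that, up to a negligible floor, each derivative in $z$ costs a factor of about $s/\rho$. The low-degree coefficients thus behave as though the noise level were $\rho$.

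**Lemma 8 (Smoothing).** Let $\phi$ be slow, $s\le\rho$ and $\sigma=\max(s/\rho,r^{-b-1})$. Then

$$a_{k,j}\le\zeta^{k+2j}\sigma^j\qquad\text{whenever }k+j\le K.$$

*Proof.* We use a maximum principle with the weights

$$W_{k,j}=\zeta^{k+2j+(j-K)_+^2}\,\sigma^j.$$

Minimizing a quadratic in $(j-K)_+$ gives $W_{k,j}\ge\zeta^{k+j}r^{-c_1}$. Let $K_1=\lceil16c_1/\delta\rceil\ge K$, and let $M$ be the maximum of $a_{k,j}/W_{k,j}$ over $k+j\le K_1+2$. It suffices to prove $M\le1$.

For large $r$, the bound $a_{k,j}\le\sqrt{k!\,j!}$ shows that the ratio is at most one when $j=0$ or $k+j>K_1$. So if $M>1$, it is attained at an index $(k,j+1)$ with $k+j+1\le K_1$. Every index appearing in Lemma 7 then lies in the range that defines $M$. The weights satisfy

$$W_{k+2,j+1}=\zeta^2W_{k,j+1},\qquad \sigma W_{k+1,j}\le\zeta^{-1}W_{k,j+1},\qquad W_{k+1,j}W_{k\pm1,j+2}\le\zeta^4W_{k,j+1}^2 .$$

Dividing Lemma 7 by $M^2W_{k,j+1}^2$ gives

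$$1\lesssim r^{-\delta/2}\zeta^2+\zeta^{-1}+r^{-1/2}\zeta^4+\theta r^{2c_1}.$$

The right side tends to zero as $r\to\infty$, a contradiction. ∎

## C THE POINCARÉ HIERARCHY

Until the proof of Proposition 3, assume $s\ge\rho r^{-b-1}$. Then $1\le S/s\le r^{b+2}$ by (7).

Write the observation as $\omega=(A,Y/S)\in\mathbb R^{m\times(d+1)}$. Given $X^\star=x$,

$$\omega=(A,Z)D_x,\qquad D_x=\begin{pmatrix}I_d&x/S\\0&s/S\end{pmatrix},\qquad\|D_x\|_{\rm op}\le\chi(x).$$

For a function $\psi(x,\omega)$, define

$$\Phi_k[\psi](x)=\mathbb E\big[\nabla_\omega^k\psi(x,\omega)\,\big|\,X^\star=x\big].$$

Its $k$-th Hermite coefficient in $(A,Z)$ is $D_x^{\otimes k}\Phi_k[\psi]$, where $D_x$ acts on the $\mathbb R^{d+1}$ factor of each slot. Let $\Pi_k$ be the orthogonal projection onto Hermite degree at most $k$, taken for each $x$. Then

$$\|\Pi_k\psi\|^2=\sum_{i\le k}\frac1{i!}\big\|D_x^{\otimes i}\Phi_i[\psi]\big\|^2. \tag{13}$$

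Fix a slow $\phi$ and abbreviate

$$\Phi_k=\Phi_k[\phi],\qquad F_k=\max_{i\le k}\|\Phi_i\|,\qquad \epsilon_0=\frac{\sqrt{m/\lambda}}{S}\le1.$$

The matrix $D_x^{-1}$ fixes the first $d$ basis vectors and sends the last one to $(-x/s,S/s)$. Hence

$$|\Phi_k|\lesssim\sum_{j\le k}(S\chi/s)^j\,|\alpha_{k-j,j}|, \tag{14}$$

so $\Phi_k$ is tame. The same bound applied to $\nabla\phi$, together with (8), gives

$$\|\Phi_k[\nabla\phi]\|\lesssim r^{(b+2)K}\sqrt\lambda\,\theta\le\sqrt\lambda\,r^{-b}\qquad(k\le K). \tag{15}$$

Differentiating in $x$ and integrating by parts in $A$ gives

$$\partial_v\Phi_k[\psi]=\Phi_k[\partial_v\psi]+\frac1S\sum_{a=1}^m\Phi_{k+2}[\psi]\big[e_ae_{d+1}^\top,\,e_a\tilde v^\top,\,\cdot\,\big],\qquad\tilde v=\big(v,\langle x,v\rangle/S\big).$$

The map $v\mapsto\tilde v$ has norm at most $\chi$. Therefore

$$|\nabla\Phi_k[\psi]|\le|\Phi_k[\nabla\psi]|+\frac{\sqrt m}S\,\chi\,|\Phi_{k+2}[\psi]|. \tag{16}$$

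Suppose $\nabla\psi=\nabla\phi$ and $\Phi_{k+2}[\psi]$ is tame. Apply the Poincaré inequality to each entry, and use (15) and Lemma 6. This gives

$$\big\|\Phi_k[\psi]-\nu(\Phi_k[\psi])\big\|\lesssim\epsilon_0\|\Phi_{k+2}[\psi]\|+r^{-b}\qquad(k\le K). \tag{17}$$

At small noise $D_x$ is nearly singular, but the direction in which it degenerates varies with $x$. The next lemma exploits this.

**Lemma 9 (Inverting $D_x$ on average).** Every square-integrable tensor field $\Phi$ of order $k$ satisfies

$$\|\Phi\|\lesssim\|D_x^{\otimes k}\Phi\|+\|\Phi-\nu(\Phi)\|.$$

*Proof.* Let $\bar\Phi=\nu(\Phi)$ and $E=\{R/2\le|x|\le2R\}$. Since $\operatorname{Var}_\nu|x|\le1/\lambda=o(R^2)$, we have $\nu(E)=1-o(1)$.

Let $O_x$ be the orthogonal projector of $\mathbb R^{d+1}$ onto $(x,0)^\perp$. The matrix $D_x$ fixes $(v,0)$ for $v\perp x$. It sends $e_{d+1}$ to $(x,s)/S$, which is orthogonal to those vectors and has length at least $1/2$ on $E$. So on $E$ it shrinks vectors in the range of $O_x$ by a factor of at most two, and its norm is at most three.

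The covariance of $\nu$ is at most $I/\lambda$. Summing over slots gives

$$\int_E|\bar\Phi-O_x^{\otimes k}\bar\Phi|^2d\nu\le\frac{4k}{\lambda R^2}|\bar\Phi|^2=o(1)|\bar\Phi|^2 .$$

It follows that $\|\mathbf 1_ED_x^{\otimes k}\bar\Phi\|\ge(2^{-k}-o(1))|\bar\Phi|$. The left side is at most $\|D_x^{\otimes k}\Phi\|+3^k\|\Phi-\bar\Phi\|$. ∎

**Lemma 10 (Contraction across degrees).** If $\phi$ is slow and $\mathbb E[\phi\mid\omega]=0$, then

$$F_k\lesssim\epsilon_0F_{k+2}+r^{-b}\qquad(k\le K-2).$$

*Proof.* Choose a polynomial $g(\omega)$ of degree at most $k$ such that

$$\mathbb E\,\nabla^ig(\omega)=\nu(\Phi_i)\qquad(i\le k).$$

This linear system is triangular in the degree with invertible diagonal, so $g$ exists.

The fields $\Phi_i[g]$ are tame. Indeed, they are defined on all of $\mathbb R^d$, vanish for $i>k$, and have polynomially bounded means. They satisfy (16) for the full ambient gradient, with no first term. Integrating along segments from the origin and inducting downward in $i$ gives $|\Phi_i[g]|\le r^C\chi^C$.

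Put $\psi=\phi-g$, so that $\nabla\psi=\nabla\phi$. The field $\Phi_i[\psi]$ has mean zero for $i\le k$ and equals $\Phi_i$ for $i>k$. Downward induction in (17) gives

$$\|\Phi_i[\psi]\|\lesssim\epsilon_0F_{k+2}+r^{-b}\qquad(i\le k).$$

By (13) and Lemma 6, the same bound holds for $\|\Pi_k\psi\|$.

For each $x$, $g$ is a polynomial of degree at most $k$ in $(A,Z)$. Hence $\Pi_kg=g$, and $\langle\Pi_k\phi,g\rangle=\mathbb E[\phi g]=0$. Therefore

$$\|\Pi_k\phi\|\le\|\Pi_k\phi-g\|=\|\Pi_k\psi\|\lesssim\epsilon_0F_{k+2}+r^{-b}.$$

Finally, apply Lemma 9 to each $\Phi_i$ with $i\le k$. Its first term is controlled by (13) and the last display, and its second by (17). ∎

*Proof of Proposition 3.* We first show that, for every $s>0$, a slow $\phi$ with $\mathbb E[\phi\mid A,Y]=0$ satisfies

$$a_{0,1}+a_{0,2}\lesssim r^{-b}. \tag{18}$$

If $s<\rho r^{-b-1}$, this follows directly from Lemma 8.

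Otherwise put $\Gamma=S/\max(s,\rho)$, so that $1\le\Gamma\le\sqrt2R/\rho$. In (14), use Lemma 8 when $s\le\rho$ and Parseval's bound when $s>\rho$. Lemma 6 handles the weights, since $\theta\le r^{-(b+1)K}$. We obtain

$$F_K\lesssim(\zeta^2\Gamma)^K.$$

The definition of $n$ enters through

$$\epsilon_0\Gamma^2=\frac{\sqrt{m/\lambda}\;\Gamma}{\max(s,\rho)}\le\frac{\sqrt{2m/\lambda}\,R}{\rho^2}=\sqrt{2m/n}\le\sqrt2\,r^{-\delta/2}.$$

Iterate Lemma 10 $q$ times and use (7):

$$F_2\lesssim(\epsilon_0\Gamma^2\zeta^4)^q\,\zeta^4\Gamma^2+r^{-b}\lesssim r^{-q\delta/4+3/4}+r^{-b}\lesssim r^{-b}.$$

Since $a_{0,j}\le(s/S)^j\|\Phi_j\|$, this proves (18).

Now let $\varsigma=\operatorname{sign}(\mathsf K_Tf-\mu(f))$ and $\phi=\frac12(\mathsf K_T\varsigma-\mu(\varsigma))$. The spectral theorem gives $\|\mathcal L_\mu\phi\|\le1/T$. So $\phi$ is slow once $\lambda T\ge\theta^{-4}=r^{O(b^2/\delta)}$, and it is conditionally centered. By reversibility,

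$$\mathbb E\|\mathsf K_Tf-\mu(f)\|_{L^1(\mu)}=2\,\mathbb E[f\phi].$$

At $x=X^\star$ we have $z(x)=Z$. Also $\mathbb E\phi=0$. Thus $\mathbb E[f\phi]$ equals $\nu(\alpha_{0,1}[e_a])$ or $\nu(\alpha_{0,2}[e_a,e_a])$, and (18) applies. ∎

## D PROOF OF THE MAIN THEOREM

*Proof of Theorem 2.* Take $b=4c+4$ and center $\nu$. For large $r$ we have $t_0\le r^c$ and $s_{t_0}\ge r^{c+2}R$.

**Initialization.** Comparing the conditional law of $Y_{t_0}$ with $\mathcal N(0,s_{t_0}^2I)$ gives

$$\mathbb E\,\mathrm{KL}(\mu_{t_0}\|\nu)=I(X^\star;Y_{t_0}\mid A)\le\frac{mR^2}{2s_{t_0}^2}.$$

By Pinsker's inequality, $\mathbb E\,\mathrm{TV}(\nu,\mu_{t_0})\le r^{-c-1}$.

**Derivatives of the path.** Let $z_t=(Y_t-Ax)/s_t$. Then

$$\dot z_t=\xi-\tanh(t)z_t,\qquad \dot\ell_t=-\langle\xi,z_t\rangle+\tanh(t)|z_t|^2,\qquad \partial_t\mu_t=(\dot\ell_t-\mu_t(\dot\ell_t))\,\mu_t .$$

Both $|\dot\ell_t|$ and $|\ddot\ell_t|$ are $O(|\xi|^2+|z_t|^2)$. Since $\mu_t$ is a posterior, $\mathbb E\,\mu_t(|z_t|^4)=\mathbb E|Z|^4$. Hence

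$$\mathbb E\|\partial_t^2\mu_t\|_{\rm TV}\lesssim\mathbb E\,\mu_t(\dot\ell_t^2+|\ddot\ell_t|)\lesssim m^2 .$$

**One level.** Let $\mathsf K^t_T$ be the semigroup of $\mu_t$, and let $E_a=\|\mathsf K_T^tz_{t,a}-\mu_t(z_{t,a})\|_{L^1(\mu_t)}$. Proposition 3 at noise $s_t$ gives $\mathbb EE_a\lesssim r^{-b}$. Also $\mathbb EE_a^2\le1$. Without any independence assumption, it follows that

$$\mathbb E[|\xi_a|E_a]\le(\mathbb EE_a)^{1/2}\big(\mathbb E[\xi_a^2E_a]\big)^{1/2}\lesssim r^{-b/2}.$$

Applying Proposition 3 also to $z_{t,a}^2$ and summing over $a$ gives

$$\mathbb E\|\mathsf K_T^t\dot\ell_t-\mu_t(\dot\ell_t)\|_{L^1(\mu_t)}\lesssim mr^{-b/2}.$$

Put $\eta=t_0/N$. Taylor's formula and reversibility now yield

$$\mathbb E\,\mathrm{TV}(\mu_{t+\eta}\mathsf K_T^t,\mu_t)\lesssim\eta\,mr^{-b/2}+\eta^2m^2 .$$

**Summation.** Given $(A,Y,\xi)$, each level applies a Markov kernel, which contracts total variation. The errors therefore add, and their expected sum is at most a constant times

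$$r^{-c-1}+t_0mr^{-b/2}+t_0^2m^2/N\le3r^{-c-1}.$$

The final target $\mu_0=\mu$ does not depend on $\xi$, so averaging over $\xi$ cannot increase the error. For large $r$ it is at most $r^{-c}$. ∎

## E DISCRETIZATION BOUNDS

We use the following consequences of reach at least $\tau$ (Federer, 1959, Theorems 4.8 and 4.18; Niyogi et al., 2008, Section 6).

- If $x,x'\in\mathcal M$ and $w$ is normal at $x$, then
$$|\langle x'-x,w\rangle|\le|w||x'-x|^2/(2\tau). \tag{19}$$
Conversely, (19) implies reach at least $\tau$.
- The projection $\pi$ is 2-Lipschitz on the $\tau/2$-tube, and the second fundamental form is bounded by $1/\tau$.
- Geodesic distance is at most twice Euclidean distance when the latter is at most $\tau/2$. In particular, $P$ is $O(1/\tau)$-Lipschitz.

*Proof of Theorem 4.* Write $\mathsf P$ for a power of $\Lambda$ with an absolute exponent, which may change between occurrences. We may assume $\Delta t\le1/\mathsf P$, since the claim is otherwise trivial. Outside an event of probability $r^{-c}$, we have $\|A\|_{\rm op}+|Z|+|\xi|\le\Lambda^2$. Condition on such data. Then every $\nabla\ell_t$ is bounded by $\mathsf P$ and is $\mathsf P$-Lipschitz on the tube.

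**One step.** Drive (5) and (6) by the same Brownian motion. We claim that the diffusion, and the projection of the discrete chain onto $\mathcal M$, both have increments of the form

$$\sqrt2P(x)W_{\Delta t}+\Delta t\,P(x)\nabla\ell(x)+w+\mathfrak m+e. \tag{20}$$

Here $x\in\mathcal M$ is the current point, $w$ is normal at $x$, and $\mathfrak m$ is conditionally centered. In conditional $L^2$, the terms $w$ and $\mathfrak m$ are at most $\mathsf P\Delta t$, and $e$ is at most $\mathsf P\Delta t^{3/2}$.

For the diffusion, take

$$\mathfrak m=\sqrt2\int_0^{\Delta t}(P(X_u)-P(x))\,dW_u,\qquad w=(I-P(x))\int_0^{\Delta t}H(X_u)\,du.$$

The bounds follow from $\mathbb E|X_u-x|^2\le\mathsf Pu$ and $P(x)H(X_u)=(P(x)-P(X_u))H(X_u)$.

For the chain, let $v_0$ be the sum of the first two terms of (20). The iterates stay within $\varepsilon$ of $\mathcal M$. The oracle errors and the event $|v_0|>\tau/8$, together with the resets, contribute at most $\mathsf P\Delta t^{3/2}$ in $L^2$. Off these events, the vector $\pi(x+v_0)-x-v_0$ has length at most $|v_0|^2/(2\tau)$ and is normal at $\pi(x+v_0)$. Its component tangent at $x$ is thus $O(|v_0|^3/\tau^2)$. This proves (20).

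**Short windows.** Let $\mathsf d_k$ be the difference between the two processes after $k$ steps. Expand $|\mathsf d_{k+1}|^2$ using (20). Bound the inner products with $w$ by (19), and use $2\langle\mathsf d_k,e\rangle\le\Delta t|\mathsf d_k|^2+|e|^2/\Delta t$. This gives

$$\mathbb E|\mathsf d_{k+1}|^2\le(1+\mathsf P\Delta t)\,\mathbb E|\mathsf d_k|^2+\mathsf P\Delta t^2 .$$

Divide each level into windows of length comparable to a sufficiently small fixed power of $1/\Lambda$. This is possible because $T\ge1/\lambda\ge\rho^2/r\ge\tau^2/r$. If the processes agree at the start of a window, their mean distance at its end is at most $\mathsf P\sqrt{\Delta t}$.

**Summation.** By the Gauss equation, $\mathrm{Ric}-\mathrm{Hess}_{\mathcal M}\ell_t\ge-\kappa$ for some $\kappa\le\mathsf P$. Under this bound, the reverse Poincaré inequality gives $|\nabla\mathsf K_uf|^2\le2\|f\|_\infty^2/u$ for $u\le1/\kappa$ (Bakry et al., 2014, Theorem 4.7.2).

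Propagate a test function for $\mathrm{dist}_{\rm BL}$ backward by the exact dynamics. At every window boundary it is then $\mathsf P$-Lipschitz for the Euclidean distance on $\mathcal M$. Telescope over the windows, restarting the diffusion from the projected chain each time. There are at most $\mathsf P$ windows, so the total error is at most $\mathsf P\sqrt{\Delta t}+\varepsilon$. Theorem 2 completes the proof. ∎

## F PROOF OF THE LOWER BOUND

We use the matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1). If $G$ is a standard Gaussian matrix with $l$ rows, $g$ is a standard Gaussian vector and $\mathcal S$ is a bounded set, then

$$\mathbb E\sup_{w\in\mathcal S}\big||Gw|-\sqrt l\,|w|\big|\le C\,\mathbb E\sup_{w\in\mathcal S}|\langle g,w\rangle|. \tag{21}$$

*Proof of Theorem 5.* Put $J=\lceil r^\alpha\rceil$ and $k=\lceil r^{\delta/3}\rceil$.

**Construction.** Fix a smooth embedded unit-speed closed curve $\gamma:\mathbb T\to S^{27}$ with nonnegative coordinates and the following property. The circle $\mathbb T$ splits into 28 equal arcs, and on arc $i$ only the coordinates $i-1,i,i+1$ (mod 28) can be nonzero. Normalizing the cyclic translates of a strictly log-concave bump gives such a curve. Products of arcs divide $\mathbb T^k$ into cells indexed by $\mathbb Z_{28}^k$.

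The map $\Psi(u)=\gamma(u_1)\otimes\dots\otimes\gamma(u_k)$ is an isometric embedding of the flat torus into a unit sphere. Direct differentiation gives $|D^2\Psi[v,v]|\le C|v|^2$. Since inner products factorize,

$$|\Psi(u)-\Psi(u')|\ge C^{-1}\min(1,\operatorname{dist}(u,u')).$$

Let $Q_1,\dots,Q_J$ be independent $d_0\times28^k$ matrices with $\mathcal N(0,1/d_0)$ entries. Consider the vectors $D\Psi(u)[v]$ and $D^2\Psi(u)[v,v]$ for unit $v$, and the chords $\Psi(u)-\Psi(u')$. Each family is a $k^{O(1)}$-Lipschitz image of a subset of a ball of radius $O(\sqrt k)$ in $\mathbb R^{O(k)}$. By the Sudakov–Fernique inequality, the right side of (21) is $k^{O(1)}$ for each family. Take $d_0$ to be a sufficiently large fixed power of $r$. With probability $1-o(1)$, every $Q_j$ then preserves all these lengths up to an additive $r^{-2}$.

On this event, Taylor's formula for nearby points and the chord bound for distant points verify (19) with constant $\tau$. So $\Sigma_j=Q_j\Psi(\mathbb T^k)$ is embedded with reach $\Omega(1)$. Set

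$$\mathcal M=\Sigma_1\times\dots\times\Sigma_J\times S^{r-Jk}(\sqrt J/10),$$

where the last factor is a known sphere of radius $\sqrt J/10$.

On the torus factors, the metric and the total volume density are within a factor $1+O(1/r)$ of the flat ones. Hence $\lambda\asymp1$ and $R^2\asymp J$. Since $Jk=o(r)$, we also have $|H|^2=O(Jk^2+r^2/J)=O(r^2/J)$. With (4), this gives $\rho^2\asymp J$ and $n\asymp J$.

The embedding in the theorem is this one, conditioned on the good event. Removing the conditioning changes probabilities by $o(1)$. So does replacing the signal's torus parameter $u^\star$ by an independent uniform point.

**A posterior sample is near the signal.** Consider case 1, and let $X'\sim\mu$. Given the embedding, $(X',A,Y)$ has the same law as $(X^\star,A,Y)$. With probability $1-o(1)$, both residuals therefore have length at most $1.5s\sqrt m$. Likewise, both sphere components have images under $A$ of length at most $0.15\sqrt{mJ}$.

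Let $w$ be the component of $X'-X^\star$ in the torus factors. It follows that

$$|Aw|\le3\sqrt m\,(s+\sqrt J/10).$$

Each $\Sigma_j$ is an $O(1)$-Lipschitz image of the standard torus in $\mathbb R^{2k}$. For the set of all possible $w$, the right side of (21) is thus $O(Jk)=o(\sqrt{mJ})$. Hence $|w|\le\sqrt J/2$ with probability $1-o(1)$.

In case 2, let $A$ be supported on the block containing $\Sigma_1$. The same argument, with no sphere term, gives $|w_1|\le3s+o(1)\le0.4$ for the first block of $w$.

**The output is far from the signal.** Work with unconditioned $Q$ and uniform $u^\star$. Strengthen the oracle so that a query $u$ reveals, for each $j$, every column of $Q_j$ whose index is within cyclic $\ell^\infty$-distance 2 of the cell of $u_j$. This determines the embedding on all adjacent cells. Count the output as one more query.

Form $\widetilde Q$ by resampling, for each $j$, the columns within distance 1 of the cell of $u_j^\star$. Given $u^\star$ and $A$, the vectors $Q_j\Psi(u_j^\star)$ are independent $\mathcal N(0,I/d_0)$ vectors, and they are independent of $\widetilde Q$. Their law does not depend on $u^\star$. Therefore $(\widetilde Q,A,Y)$ is independent of $u^\star$.

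Run the algorithm on $Q$ and on $\widetilde Q$, with the same $(A,Y)$ and the same internal randomness. The runs agree until some query comes within distance 3 of a true cell in some factor. By independence, this happens with probability at most

$$(2^k+1)\,J\,(7/28)^k=o(1).$$

Otherwise the output $\widehat u$ satisfies $\Psi(\widehat u_j)\perp\Psi(u_j^\star)$ for every $j$. It is then at distance at least $1.4$ from the signal in each torus factor.

In both cases, a 1-Lipschitz function with values in $[0,1]$, depending on $X^\star$, vanishes at $X'$ and equals one at the output with probability $1-o(1)$. Given $(Q,A,Y)$, both points are independent of $X^\star$. Hence $\mathbb E\,\mathrm{dist}_{\rm BL}(\widehat\mu,\mu)\ge1-o(1)$. ∎
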